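# The Vardi–Zhang rule for sums of Euclidean norms: convergence from every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum of Euclidean norms of affine functions, possibly with a convex quadratic term and linear constraints, assuming full joint rank and a nonempty bounded set of minimizers. The method is reweighted least squares, with the vanishing terms left unmajorized and each subproblem solved exactly. We prove that it converges monotonically to a minimizer from every starting point, without smoothing or nondegeneracy conditions. The set of vanishing terms changes only finitely often, and we identify the limiting contraction factor of every other term. For the more general convex costs of Vardi and Zhang, composed with affine maps, we prove convergence of the cost to its minimum.

## 1. Introduction and main results

Vardi and Zhang (2001) repaired the Weiszfeld (1937) algorithm for the Fermat-Weber problem with one rule: a distance that vanishes at the current point is kept as it is, and only the other distances are replaced by quadratics. We show that this rule also yields global convergence for general sums of norms. Section 2 contains the proofs. Section 3 treats nonlinear functions of the norms, and shows that an arbitrary convex term cannot be added to the cost.

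**The problem:** For $i=1,\dots,m$, let $r_i(y)\equiv A_iy-b_i$ be an affine map from $\mathbb R^d$ to a Euclidean space, and let $d_i(y)\equiv\|r_i(y)\|$. The cost is

$$C(y)\equiv h(y)+\sum_{i=1}^m d_i(y),\qquad h\equiv h_0+h_1. \tag{1}$$

Here $h_0$ is a convex quadratic with Hessian $Q$, and $h_1$ is a proper polyhedral convex function. Since $h_1$ may take the value $+\infty$, linear constraints are allowed. In Sects. 1 and 2 we assume that

$$\mathcal M\equiv\arg\min C\ \text{ is nonempty and bounded},\qquad \ker Q\cap\bigcap_i\ker A_i=\{0\}. \tag{2}$$

The Fermat-Weber problem has $h=0$ and $r_i(y)=\eta_i(y-x_i)$. Other costs of the form (1) arise in multifacility location, quantile regression, basis pursuit, the group lasso, convex clustering and isotropic total variation denoising.

**Reweighted least squares:** At a point where no $d_i$ vanishes, the Weiszfeld step for (1) is

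$$y\to\widetilde T(y)\equiv\arg\min_x\Big\{h(x)+\sum_{d_i(y)>0}\frac{d_i^2(x)}{2d_i(y)}\Big\}. \tag{3}$$

For the Fermat-Weber problem, Kuhn (1973) proved convergence of the runs that avoid the data points, and Katz (1974) found the local rates. Miehle (1958) and Radó (1988) gave multifacility versions. Radó's optimality theorem has additional hypotheses, and Rosen and Xue (1992) showed that Miehle's version can converge to a nonoptimal point.

Global results for more general costs usually replace $d_i$ by $(d_i^2+\varepsilon^2)^{1/2}$. Either $\varepsilon$ is fixed, which changes the problem (Chan and Mulet 1999; Beck 2015), or it decreases and a null space condition is used (Daubechies et al. 2010). Straszak and Vishnoi (2016) analyzed a damped iteration for basis pursuit and listed global convergence of (3) as an open problem. Methods of other kinds include those of Overton (1983) and Xue and Ye (1997).

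**The modified algorithm:** Following Vardi and Zhang, put

$$g(x;y)\equiv h(x)+\sum_{d_i(y)=0}d_i(x)+\sum_{d_i(y)>0}\frac{d_i^2(x)+d_i^2(y)}{2d_i(y)}, \tag{4}$$

and iterate

$$y\to T(y)\in\arg\min_x g(x;y). \tag{5}$$

We take $T(y)=y$ if $y$ is a minimizer in (5). Otherwise any minimizer may be chosen.

If no term vanishes, (5) is (3). To describe the other steps, let $h=0$ and suppose that $H\equiv\sum_{d_i(y)>0}A_i^TA_i/d_i(y)$ is invertible. Then the dual of (5) is a convex quadratic problem over a product of unit balls, one for each vanishing term. If only $d_k$ vanishes and $A_kH^{-1}A_k^T=\gamma I$ with $\gamma>0$, the solution is

$$T(y)=\widetilde T(y)-\frac{H^{-1}A_k^T\,r_k(\widetilde T(y))}{\max\{\gamma,\ d_k(\widetilde T(y))\}}. \tag{6}$$

For the Fermat-Weber problem, (6) is the formula of Vardi and Zhang.

Their convergence proof uses two facts, and both are lost in (1). First, there are only finitely many singular points, so a descent method cannot keep returning to them. In (1) the singular set is a union of affine subspaces, and descent alone does not prevent a term from vanishing and being released infinitely often.

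Second, near a nonoptimal data point only one distance is small, and Kuhn showed that it grows. When several terms are small, they might take turns growing while all of them tend to zero. The example in Sect. 3 behaves in exactly this way. Our main results exclude both phenomena for (1).

**Properties of algorithm (5):** Assume (2). Let $y_0\in\mathbb R^d$ be arbitrary, and let $y_{n+1}\equiv T(y_n)$.

$$\textbf{Fixed points:}\quad y\in\mathcal M\ \text{ iff }\ T(y)=y. \tag{7}$$

$$\textbf{Monotonicity:}\quad C(T(y))<C(y)\ \text{ for all }y\notin\mathcal M. \tag{8}$$

$$\textbf{Convergence Theorem:}\quad \sum_n\|y_{n+1}-y_n\|<\infty\ \text{ and }\ y_*\equiv\lim_n y_n\in\mathcal M. \tag{9}$$

$$\textbf{Finitely many releases:}\quad N\equiv\{i:d_i(y_n)>0\}\ \text{ is the same for all large }n. \tag{10}$$

Call $u=(u_1,\dots,u_m)$ a *multiplier* at $y_*$ if

$$\|u_i\|\le1,\qquad \langle u_i,r_i(y_*)\rangle=d_i(y_*),\qquad -\sum_iA_i^Tu_i\in\partial h(y_*).$$

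Arrange the numbers $\|u_i\|$, $i\in N$, in decreasing order, and let $u^*$ be a multiplier for which this list is lexicographically least. This is a strict Chebyshev solution in the sense of Rice (1962). We show that it exists, that its components in $N$ are unique, and that

$$\textbf{Contraction factors:}\quad \lim_n\frac{r_i(y_{n+1})}{d_i(y_n)}=u_i^*,\qquad \lim_n\frac{d_i(y_{n+1})}{d_i(y_n)}=\|u_i^*\|,\qquad i\in N. \tag{11}$$

For a Fermat-Weber run that approaches an optimal data point without reaching it, (11) is the rate found by Katz.

We do not assume uniqueness of the minimizer, strict complementarity, or linear independence of the vanishing terms. A run of (3) in which no term ever vanishes is a run of (5), so it is covered too. The results are asymptotic and assume that (5) is solved exactly. When many terms vanish at once, that step is a conic problem with no closed form in general.

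## 2. Proofs of (7)–(11)

The proofs rest on a lemma about sequences. Symbols without the subscript $i$ denote stacked vectors, so that $\langle u,r\rangle=\sum_i\langle u_i,r_i\rangle$ and $A^Tu=\sum_iA_i^Tu_i$.

**Key Lemma.** *Let $I$ be a finite set. For $i\in I$, let $a_i\ge0$, let $\{r_i^n\}$ and $\{u_i^n\}$ be bounded sequences in a Euclidean space, and let $\{\omega_i^n\}$ be a bounded nonnegative sequence. Suppose that*

$$r_i^{n+1}=\omega_i^nu_i^n, \tag{12}$$

$$\|r_i^n\|=(a_i+o(1))\,\omega_i^n\ \text{ if }r_i^n\ne0,\qquad \|u_i^n\|\ge a_i-o(1)\ \text{ if }r_i^n=0\text{ and }\omega_i^n>0. \tag{13}$$

*Suppose also that, whenever $u^n\to u$ along a subsequence and $v$ is any limit point of $\{u^n\}$,*

$$\langle v-u,\ r^{n+1}\rangle\ge0\quad\text{for all large }n\text{ in that subsequence}. \tag{14}$$

*Then the following hold for each $i\in I$.*

*(i) If $a_i>0$, then either $\omega_i^n=0$ for all large $n$, or $r_i^n\neq0$ for all large $n$ and $u_i^n$ converges to a vector of norm at most $a_i$.*

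*(ii) If $a_i=0$, then $u_i^n\to0$ along the $n$ for which $\omega_i^n>0$.*

We first derive (7)–(11) from the lemma, using only $a_i=1$. The general case is needed in Sect. 3.

**Descent:** By (2), $C$ has compact level sets. By (4),

$$g(x;y)=C(x)+\sum_{d_i(y)>0}\frac{(d_i(x)-d_i(y))^2}{2d_i(y)}.$$

Hence the minimum in (5) is attained. If $h(y)<\infty$, the convex functions $g(\cdot;y)$ and $C$ have the same value and the same directional derivatives at $y$. This gives (7) and (8), which are trivial if $h(y)=\infty$. After one step we may assume $h(y_0)<\infty$, and then $\{y_n\}$ is bounded.

Write $r_i^n\equiv r_i(y_n)$ and $d_i^n\equiv d_i(y_n)$. Put $\omega_i^n\equiv d_i^n$ if $d_i^n>0$, and $\omega_i^n\equiv d_i^{n+1}$ otherwise. The optimality condition for (5) gives vectors $u_i^n$ satisfying (12) and

$$\xi_n\equiv-\nabla h_0(y_{n+1})-A^Tu^n\in\partial h_1(y_{n+1}). \tag{15}$$

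If $d_i^n=0$, then $\|u_i^n\|\le1$, with equality when $\omega_i^n>0$. So (13) holds with $a_i=1$.

Let $\varphi_n\equiv g(y_{n+1};y_n)$. The formula for $g-C$, and the curvature of the quadratic terms of $g$, give

$$\begin{aligned}
\varphi_n-C(y_{n+1})&=\tfrac12\sum_i\omega_i^n(1-\|u_i^n\|)^2,\\
C(y_n)-\varphi_n&\ge\tfrac12\|Q^{1/2}(y_{n+1}-y_n)\|^2+\sum_{d_i^n>0}\frac{\|r_i^{n+1}-r_i^n\|^2}{2\omega_i^n}.
\end{aligned} \tag{16}$$

Thus $\varphi_n$ and $C(y_n)$ decrease to a common limit $c$.

**The vectors $u^n$ are bounded:** This is a relative of the boundedness of scaled projections (Stewart 1989). By (16), the numbers $d_i^{n+1}\|u_i^n\|=\omega_i^n\|u_i^n\|^2$ are bounded.

Suppose that $\|u^n\|\to\infty$ along a subsequence. The map $\partial h_1$ takes only finitely many values, each a closed convex set. So we may assume that $u^n/\|u^n\|\to z$, that $y_{n+1}\to\bar y$, and that $\partial h_1(y_{n+1})$ is a fixed set $G$. If $z_i\ne0$, then $\|u_i^n\|\to\infty$. Hence $r_i(\bar y)=0$, and $\omega_i^n>0$ for large $n$.

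By (15), $-A^Tz$ is a recession direction of $G$, so it is normal to the domain of $h_1$ at $y_{n+1}$. For large $n$ in the subsequence we obtain the contradiction

$$0<\sum_i\omega_i^n\langle z_i,u_i^n\rangle=\langle z,r^{n+1}\rangle=\langle A^Tz,\ y_{n+1}-\bar y\rangle\le0.$$

**The iterates converge:** We use the Łojasiewicz argument (Absil, Mahony and Andrews 2005) in the square roots of the weights, a parametrization also used by Poon and Peyré (2021). We need the following case of a theorem of Kurdyka (1998). If $F$ is semialgebraic and differentiable on a bounded open set, and $c\in\mathbb R$, then there are $\kappa>0$ and $0\le\alpha<1$ such that $\|\nabla F\|\ge\kappa(F-c)^\alpha$ wherever $F-c$ is positive and sufficiently small.

For each set $P$ that occurs as $\{i:\omega_i^n>0\}$, and for $z\in(0,\infty)^P$, put

$$F_P(z)\equiv\min\Big\{h(x)+\frac12\sum_{i\in P}\Big(\frac{d_i^2(x)}{z_i^2}+z_i^2\Big):\ d_i(x)=0\text{ for }i\notin P\Big\}.$$

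The objective dominates $C$ on the feasible set, so minimizers exist and are locally bounded in $z$. They all have the same residuals, by strict convexity. Hence $F_P$ is semialgebraic and differentiable, with $\partial F_P/\partial z_i=z_i(1-d_i^2(x)/z_i^4)$ at any minimizer $x$.

Take $P=\{i:\omega_i^n>0\}$ and $z_i=(\omega_i^n)^{1/2}$. By (12) and (15), $y_{n+1}$ is a minimizer. By (16), $F_P(z)=\varphi_n$ and

$$\|\nabla F_P(z)\|^2=\sum_i\omega_i^n(1-\|u_i^n\|^2)^2=O(\varphi_n-\varphi_{n+1}).$$

There are finitely many sets $P$. So there are $K$ and $\alpha<1$ such that, for all large $n$ with $\varphi_n>c$,

$$(\varphi_n-\varphi_{n+1})^{1/2}\le K\,\frac{\varphi_n-\varphi_{n+1}}{(\varphi_n-c)^\alpha}\le K\int_{\varphi_{n+1}-c}^{\varphi_n-c}s^{-\alpha}\,ds.$$

Thus $\sum_n(\varphi_n-\varphi_{n+1})^{1/2}<\infty$.

Since $C(y_n)\le\varphi_{n-1}$, (16) shows that $\|Q^{1/2}(y_{n+1}-y_n)\|$ is summable. It also shows that $\|r_i^{n+1}-r_i^n\|$ is summable over the $n$ with $d_i^n>0$. For the other $n$, this norm equals $d_i^{n+1}-d_i^n\ge0$. These terms are summable too, because $d_i^n$ is bounded and its remaining increments are absolutely summable. By (2), $\sum_n\|y_{n+1}-y_n\|<\infty$.

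**Proof of (9)–(11):** Let $I\equiv\{i:d_i(y_*)=0\}$. For $i\notin I$ we have $u_i^n\to r_i(y_*)/d_i(y_*)$. Let $U$ be the set of all $v$ that have these components outside $I$ and satisfy

$$\xi(v)\equiv-\nabla h_0(y_*)-A^Tv\in\partial h_1(y_*).$$

The set $U$ contains all multipliers at $y_*$ and all limit points of $\{u^n\}$.

Let $u^n\to u$ along a subsequence. Since $\partial h_1$ takes finitely many closed values, (15) gives $\xi(u)\in\partial h_1(y_{n+1})$ for all large $n$ in the subsequence. For such $n$ and every $v\in U$, monotonicity of $\partial h_1$ gives

$$\sum_{i\in I}\langle v_i-u_i,\ r_i^{n+1}\rangle=\langle\xi(u)-\xi(v),\ y_{n+1}-y_*\rangle\ge0. \tag{17}$$

So the Key Lemma applies to $I$, and (10) follows. Recall that $\|u_i^n\|\le1$ when $\omega_i^n=0$. The lemma therefore shows that every limit point $u$ of $\{u^n\}$ is a multiplier. Hence $0\in\partial C(y_*)$, which proves (9).

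The lemma also gives $u_i^n\to u_i$ for $i\in N$. Let $v$ be a multiplier for which $D\equiv\{i\in N:v_i\ne u_i\}$ is nonempty, and put $\rho\equiv\max_{i\in D}\|u_i\|$. We claim that $\|v_i\|>\rho$ for some $i\in D$. This is clear if $\rho=0$.

Suppose that $\rho>0$ and the claim fails. Then $\langle v_i-u_i,u_i\rangle<0$ for each $i\in D$ with $\|u_i\|=\rho$. Since $d_i^{n+1}/d_i^n\to\|u_i\|$ on $N$, these indices dominate the sum in (17) and make it negative. This proves the claim.

So the list of norms of $v$ retains every entry of the list of $u$ that exceeds $\rho$, and has at least one more such entry. It is therefore lexicographically larger, and (11) follows.

**Proof of the Key Lemma:** When $a_i=1$ and nothing vanishes, (12) and (13) give a perturbed form of the weight update of Lawson (1961). The monotone ratio in Step 5 adapts the monotonicity of his algorithm. The difficulty here is that the weights have different orders of magnitude, and a released term may enter at any of them.

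If $a_i>0$, replace $(r_i^n,u_i^n,\omega_i^n)$ by $(a_ir_i^n,u_i^n/a_i,a_i^2\omega_i^n)$. We may then assume $a_i\in\{0,1\}$, and we call $a_i$ the *type* of $i$.

We use induction on $|I|$, the empty case being trivial. If some $u_i^n$ converges, deleting $i$ preserves (12)–(14). So it suffices either to prove the whole conclusion, or to find one index of type 1 that satisfies the second alternative in (i).

Let $\Lambda$ be the compact set of limit points of $\{u^n\}$. With $\max\emptyset\equiv0$, define

$$\lambda\equiv\sup_{\varepsilon>0}\ \limsup_n\Big(\max\{\omega_i^n:\ a_i=1\text{ or }\|u_i^n\|>\varepsilon\}\Big)^{1/n}\in[0,1]. \tag{18}$$

*Step 1: the case $\lambda=0$.* Take $0<\varepsilon<1/2$ smaller than every positive number of the form $\min_{v\in\Lambda}\max_{i\in J}\|v_i\|$ with $J\subset I$. Put $M_n\equiv\max\{\omega_i^n:\|u_i^n\|>\varepsilon\}$. We claim that $M_{n+1}\ge\kappa M_n$ for some $\kappa>0$ and all large $n$.

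Otherwise there is a subsequence along which $M_n>0$, $M_{n+1}/M_n\to0$, $u^n\to u$ and $u^{n+1}\to u'$. Let $\mu_n\equiv\max\{\omega_i^n:u_i\ne0\}$, so that eventually $\mu_n\ge M_n$. We may assume that each $\|r_i^{n+1}\|/\mu_n$ converges in $[0,\infty]$. Let $J$ be the set of indices with nonzero limit.

For $i\in J$, (13) eventually gives $\omega_i^{n+1}>M_{n+1}$, so $\|u_i'\|\le\varepsilon$. By the choice of $\varepsilon$, some $v\in\Lambda$ vanishes on $J$. Then (14) gives

$$o(\mu_n)=\langle v,r^{n+1}\rangle\ge\sum_{u_i\ne0}\omega_i^n\langle u_i,u_i^n\rangle.$$

The right side is at least a positive multiple of $\mu_n$. This contradiction proves the claim.

Since $M_n^{1/n}\to0$, it follows that $M_n=0$ for all large $n$. As $\varepsilon$ may be arbitrarily small, $u_i^n\to0$ along the $n$ with $\omega_i^n>0$, for every $i$. By (13), if $i$ has type 1 and $r_i^n=0$ at a sufficiently late time, then $\omega_i^n=0$ from that time on. This proves (i) and (ii).

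*Step 2: a reduction when $\lambda>0$.* Replace $(r^n,u^n,\omega^n)$ by $(\lambda^{-n}r^n,\lambda^{-1}u^n,\lambda^{-n}\omega^n)$, and rescale $\Lambda$ accordingly. Since $\lambda\le1$, (12)–(14) still hold, and the quantity (18) becomes 1. The weights may now be unbounded, but $\|u_i^n\|\le L$ for some $L$. It suffices to find an index of type 1 such that $r_i^n\ne0$ eventually and $u_i^n$ converges to a unit vector.

For $J\subset I$, put

$$\Lambda(J)\equiv\{v\in\Lambda:\ \|v_i\|\le a_i\text{ for all }i\in J\}.$$

Call $J$ *rigid* if $\Lambda(J)$ is nonempty and all its members agree on $J$. For $i$ of type 1, let $V_i$ be the finite set of unit vectors that occur as $v_i$, where $v\in\Lambda(J)$ and $J$ is a rigid set containing $i$. There are also only finitely many numbers

$$\sigma(J,K)\equiv\min_{v\in\Lambda(J)}\ \max_{i\in K}\|v_i\|,\qquad J,K\subset I,\quad\Lambda(J)\ne\emptyset.$$

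Fix $\theta\in(0,1)$ larger than all those that are less than 1.

Let $\varepsilon>0$ be so small that $\theta<1-2\varepsilon$ and distinct elements of each $V_i$ are more than $2\varepsilon$ apart. By compactness we may also require, for every $K\subset I$, that

$$\text{if some }v\in\Lambda\text{ has }\|v_i\|\le a_i+\varepsilon\text{ for all }i\in K,\ \text{ then }\Lambda(K)\neq\emptyset. \tag{19}$$

An index of type 1 is *calm* at time $n$ if $u_i^n$ and $u_i^{n+1}$ lie within $\varepsilon$ of the same element of $V_i$. An index of type 0 is calm at time $n$ if $\|u_i^n\|\le\varepsilon$. Now let $M_n$ be the largest $\omega_i^n$ among the indices that are not calm at time $n$. In Steps 3–6 we prove that

$$\limsup_nM_n^{1/n}\le\theta. \tag{20}$$

Assume (20) for every small $\varepsilon$. Since (18) equals 1, some index $i$ of type 1 has $\limsup_n(\omega_i^n)^{1/n}=1$. By (20), $M_n<(1-2\varepsilon)^n$ for all large $n$.

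At a sufficiently late time with $\omega_i^n>(1-2\varepsilon)^n$, the index $i$ is therefore calm. Then $r_i^{n+1}\ne0$, and (13) gives $\omega_i^{n+1}\ge(1-2\varepsilon)\omega_i^n$. By induction $i$ stays calm forever, and $u_i^n$ stays within $\varepsilon$ of a single element of $V_i$. Since $\varepsilon$ is arbitrarily small and $V_i$ is finite, $u_i^n$ converges to a unit vector, as required.

*Step 3: peaks and scales.* Suppose that (20) fails, so that $\theta^{-n}M_n$ is unbounded. We select times in the manner of Pólya peaks (see Drasin and Shea 1972).

Given $k\ge1$, choose $q>k$ with $\theta^{-q}M_q>\max_{n\le k}\theta^{-n}M_n$. Let $n_k$ maximize $M_n\min\{\theta^{q-n},e^{(q-n)/k}\}$ over $n\ge0$. A maximizer exists because $\limsup_n M_n^{1/n}\le1$. Then $n_k>k$, $M_{n_k}>0$, and

$$M_{n_k+t}\le e^{t/k}M_{n_k}\quad(t\ge0),\qquad M_{n_k+t}\le\theta^tM_{n_k}\quad(-n_k\le t\le0). \tag{21}$$

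Write $M\equiv M_{n_k}$, and write $\omega_i[t]$, $r_i[t]$, $u_i[t]$ for the values at time $n_k+t$. These depend on $k$. Pass to a diagonal subsequence along which:

- $u[t]\to\bar u^t$ for every $t\in\mathbb Z$;
- one fixed index that is not calm attains $M$;
- each $\omega_i[t]$ is eventually zero or eventually positive;
- all ratios among $M$ and the positive $\omega_i[t]$ converge in $[0,\infty]$.

For such sequences, $\alpha\gg\beta$ means $\beta/\alpha\to0$, and $\alpha\asymp\beta$ means that the ratio has a finite positive limit.

If $\omega_i[t]\gg M$, then by (21) the index $i$ is calm at time $n_k+t$ for large $k$. If it has type 1, it follows that $\omega_i[t']\asymp\omega_i[t]$ for all $t'\ge t$. Thus the indices of type 1 determine only finitely many orders of magnitude above $M$. List representatives of these in decreasing order, append $M$, and call the members of the list *scales*.

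For a scale $\mu$, put

$$J_t\equiv\{i:\omega_i[t]\gg\mu\},\qquad J_t^+\equiv J_t\cup\{i:\omega_i[t]\asymp\mu\}.$$

We show, by induction down the list, that for all $t\in\mathbb Z$

$$J_t^+\text{ is rigid},\qquad\bar u^t\in\Lambda(J_t^+),\qquad\bar u_i^{t+1}=\bar u_i^t\ \text{ for all }i\in J_t^+\text{ of type 1}. \tag{22}$$

For $\mu=M$ and $t=0$, (22) implies that the index attaining $M$ is calm for large $k$. This contradiction will prove (20).

*Step 4: the limiting recursion.* Fix a scale $\mu$, and assume (22) at the preceding scale, if there is one. All indices in $J_t$ are calm at time $n_k+t$, so (19) provides $v\in\Lambda(J_t)$. The rigid set of the preceding scale lies in $J_t$ and contains all its members of type 1. At the first scale there are no such members. In either case $v_i=\bar u_i^t$ for these members, and (14) gives

$$0\le-\sum_{i\in J_t,\ a_i=0}\omega_i[t]\,\langle\bar u_i^t,u_i[t]\rangle+O(\mu).$$

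Hence $\bar u_i^t=0$ for every $i\in J_t$ of type 0. It follows that $J_t$ is rigid and $\bar u^t\in\Lambda(J_t)$.

Put $\bar\omega_i^t\equiv\lim_k\omega_i[t]/\mu$ for $i\notin J_t$, and $\bar\omega_i^t\equiv0$ for $i\in J_t$. Define

$$\bar r_i^{\,t+1}\equiv\bar\omega_i^t\bar u_i^t,\qquad R_t\equiv\sum_ia_i\|\bar r_i^{\,t}\|,\qquad E_{t+1}\equiv\sum_i\bar\omega_i^t\|\bar u_i^t\|^2.$$

An index of type 1 in $J_{t-1}$ also lies in $J_t$. So for indices of type 1, (13) yields

$$\bar\omega_i^t=\|\bar r_i^{\,t}\|\ \text{ if }\bar r_i^{\,t}\ne0,\qquad\|\bar u_i^t\|\ge1\ \text{ if }\bar r_i^{\,t}=0\text{ and }\bar\omega_i^t>0. \tag{23}$$

Dividing (14) by $\mu$ and letting $k\to\infty$, we obtain

$$E_{t+1}\le\langle v,\bar r^{\,t+1}\rangle\quad\text{for all }v\in\Lambda(J_t), \tag{24}$$

$$E_{t+1}\le\sum_ia_i\langle\bar u_i^{t+1},\bar r_i^{\,t+1}\rangle. \tag{25}$$

In (24), the terms in $J_t$ cancel exactly before the limit is taken, by rigidity. For (25) take $v=\bar u^{t+1}$. The terms of type 1 in $J_t$ cancel by (22) at the preceding scale. If $i$ has type 0 and $\bar u_i^{t+1}\ne0$, then $i\notin J_{t+1}$, and (13) gives $r_i[t+1]=o(\mu)$. So indices of type 0 contribute nothing to the right side of (25).

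Apply (25) with $t-1$ in place of $t$, and then (23) term by term. For $0\le\rho\le1$ this gives

$$\begin{aligned}
(E_{t+1}-\rho R_{t+1})-\rho(E_t-\rho R_t)\ \ge\ &\sum_i\bar\omega_i^t\big(\|\bar u_i^t\|-\rho a_i\big)^2\\
&+\rho\sum_ia_i\big(\|\bar u_i^t\|\,\|\bar r_i^{\,t}\|-\langle\bar u_i^t,\bar r_i^{\,t}\rangle\big).
\end{aligned} \tag{26}$$

For the second case of (23) we used $s(s-\rho)\ge(s-\rho)^2$, valid for $s\ge1$. Taking $\rho=1$ shows that $E_t-R_t$ is nondecreasing.

*Step 5: $E_t=R_t$ for all $t$.* First let $t\ge0$. Put

$$B_t\equiv\{i:\|\bar u_i^t\|>a_i+\varepsilon\},\qquad\beta_t\equiv\sum_{i\in B_t}\bar\omega_i^t.$$

The indices in $B_t$ are not calm, so $\beta_t\le|I|$ by (21). By (19) there is $v\in\Lambda(I\setminus B_t)\subset\Lambda(J_t)$. Then (24) and (26) give

$$E_t-R_t+\varepsilon^2\beta_t\le E_{t+1}-R_{t+1}\le L^2\beta_t.$$

So $E_t-R_t$ is bounded above, $\beta_t\to0$, and the limit of $E_t-R_t$ as $t\to\infty$ is at most 0. Hence $E_t\le R_t$ for all $t\in\mathbb Z$.

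Now suppose that $E_{t_0}<R_{t_0}$. For $t\le t_0$ we then have $R_t>0$ and $\rho_t\equiv E_t/R_t<1$. For $t<t_0$, (26) with $\rho=\rho_t$ gives

$$(\rho_{t+1}-\rho_t)R_{t+1}\ge\sum_i\bar\omega_i^t\big(\|\bar u_i^t\|-\rho_ta_i\big)^2.$$

So $\rho_t$ decreases to some $\rho\in[0,1)$ as $t\to-\infty$. Put $S_t\equiv\sum_ia_i\bar\omega_i^t$. Since $0<R_{t+1}\le LS_t$,

$$\sum_i\bar\omega_i^t\big(\|\bar u_i^t\|-\rho a_i\big)^2=o(S_t)\qquad\text{as }t\to-\infty. \tag{27}$$

Take a sequence $t\to-\infty$ along which $J_t$ is a fixed set, $\bar u^t\to u$, and $a_i\bar\omega_i^t/S_t\to p_i$. By (27), $\|u_i\|=\rho$ on the nonempty set $K\equiv\{i:p_i>0\}$. Let $J$ consist of the fixed set $J_t$ and the indices of type 0 with $u_i=0$. Then $u\in\Lambda(J)$, and by (27) the remaining indices of type 0 have $\bar\omega_i^t=o(S_t)$. Dividing (24) by $S_t$ gives

$$\rho^2\le\sum_{i\in K}p_i\langle v_i,u_i\rangle\le\rho\max_{i\in K}\|v_i\|\qquad\text{for all }v\in\Lambda(J).$$

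Thus $\rho=\sigma(J,K)$, and so $\rho<\theta$.

By (23) and (27), $R_t/S_t\to1$ and $R_{t+1}/S_t\to\rho$ as $t\to-\infty$. Hence $S_{t+1}/S_t\to\rho<\theta$, so that $\theta^{-t}S_t\to\infty$.

On the other hand, consider an index of type 1 with the largest $\bar\omega_i^t$. By (27) it has $\|\bar u_i^t\|<1-\varepsilon$ for all sufficiently negative $t$, so it is not calm. Then (21) gives $S_t\le|I|\,\theta^t$, a contradiction.

*Step 6: conclusion.* By Step 5, the right side of (26) vanishes when $\rho=1$. Hence $\|\bar u_i^t\|=a_i$ whenever $\bar\omega_i^t>0$, and so $\bar u^t\in\Lambda(J_t^+)$. If such an $i$ has type 1, then $\bar r_i^{\,t+1}\ne0$, and the vanishing of both sums in (26) at time $t+1$ gives $\bar u_i^{t+1}=\bar u_i^t$.

Finally, let $v\in\Lambda(J_t^+)$. It agrees with $\bar u^t$ on $J_t$, and (24) reads

$$\sum_{a_i=1}\bar\omega_i^t\big(1-\langle v_i,\bar u_i^t\rangle\big)\le0.$$

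Every summand is nonnegative, so $v$ agrees with $\bar u^t$ on all of $J_t^+$. This proves (22), hence (20), and hence the lemma. ∎

## 3. Extensions

We now allow the nonlinear costs of Vardi and Zhang, composed with affine maps:

$$C(y)\equiv h(y)+\sum_{i=1}^m\eta_i(d_i(y)). \tag{28}$$

Each $\eta_i$ is continuously differentiable on $[0,\infty)$, with $\eta_i(0)=0$, $\eta_i'(t)>0$ for $t>0$, and $\eta_i(\sqrt t)$ concave. The function $h$ is proper, polyhedral and convex; quadratic terms can be placed among the $\eta_i$. We assume that $C$ has compact level sets. No rank condition is needed.

**The algorithm for (28):** Use (5) with

$$g(x;y)\equiv h(x)+\sum_{d_i(y)=0}\eta_i(d_i(x))+\sum_{d_i(y)>0}\Big\{\eta_i(d_i(y))+\frac{\eta_i'(d_i(y))}{2d_i(y)}\big(d_i^2(x)-d_i^2(y)\big)\Big\}. \tag{29}$$

**Properties of this algorithm:** If all the $\eta_i$ are convex, then (7) and (8) hold, and from every starting point

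$$\lim_nC(y_n)=\min_xC(x). \tag{30}$$

In particular, $y_n$ converges if the minimizer is unique. Moreover, each term with $\eta_i'(0)>0$ is eventually always zero or eventually never zero.

Without convexity, $C(y_n)$ is still nonincreasing. If $y_n$ converges, its limit $y_*$ is stationary, in the sense that for some $u$

$$-A^Tu\in\partial h(y_*),\qquad\|u_i\|\le\eta_i'(d_i(y_*)),\qquad\langle u_i,r_i(y_*)\rangle=\eta_i'(d_i(y_*))\,d_i(y_*). \tag{31}$$

*Remark.* Statement (30) covers Huber's function and any mixture of powers $t^{p_i}$ with $1\le p_i\le2$. Vardi and Zhang proved it for $h=0$ and $r_i(y)=y-x_i$. Statement (31) covers, for example, $\eta_i(t)=\log(1+t)$.

**Proof of (30) and (31):** Concavity of $\eta_i(\sqrt t)$ gives $g\ge C$, with equality at $x=y$. So $C(y_n)$ decreases to some $c$, and $\{y_n\}$ is bounded.

Put $\omega_i^n\equiv t/\eta_i'(t)$, where $t=d_i^n$ if $d_i^n>0$, and $t=d_i^{n+1}$ if $d_i^n=0<d_i^{n+1}$. Put $\omega_i^n\equiv0$ if both vanish. These weights are bounded, because $t/\eta_i'(t)$ is nondecreasing.

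The function $f_i(r)\equiv\eta_i(\|r\|)$ is the sum of $\eta_i'(0)\|r\|$ and a continuously differentiable function. So the optimality condition for (5) again gives (12) and (15), with $h_0=0$. If $d_i^n=0$, then $\|u_i^n\|\le\eta_i'(d_i^{n+1})$, with equality when $\omega_i^n>0$. The inequality $g(y_{n+1};y_n)\le C(y_n)$ bounds the remaining numbers $\omega_i^n\|u_i^n\|^2$. The argument of Sect. 2 then shows that $\{u^n\}$ is bounded.

Suppose that $y_n\to y_*$, and let $I\equiv\{i:d_i(y_*)=0\}$. Outside $I$ we have $u_i^n\to\nabla f_i(r_i(y_*))$, and (17) follows as before. The Key Lemma, with $a_i=\eta_i'(0)$, shows that every limit point of $\{u^n\}$ satisfies (31).

Now let the $\eta_i$ be convex, and drop the assumption that $y_n$ converges. Then (7) and (8) follow as in Sect. 2. The second inequality in (16) also holds, so $r_i^{n+1}-r_i^n\to0$ along the $n$ with $d_i^n>0$. Hence every limit point $(\bar y,u)$ of $(y_{n+1},u^n)$ satisfies

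$$C(\bar y)=c,\qquad-A^Tu\in\partial h(\bar y),\qquad u_i=\nabla f_i(r_i(\bar y))\ \text{ whenever }d_i(\bar y)>0. \tag{32}$$

Thus $\bar y$ minimizes $C$ on the affine subspace where its vanishing terms remain zero.

If two limit points have the same vanishing terms, then $C$ is constant on the segment between them. Each convex summand is then affine on that segment, so each nonvanishing term has the same $\nabla f_i$ at both ends. It follows that the sequence $\eta_i'(d_i^n)$ has finitely many limit points. This sequence can decrease only when $d_i^n>0$, and at those times its increments tend to zero. So it converges to some $a_i\ge\eta_i'(0)$, and (13) holds with these $a_i$.

It remains to check (14) for $I=\{1,\dots,m\}$. Let $\kappa_i\equiv\max_{t\ge0}\{a_it-\eta_i(t)\}$. The maximum is attained at $t=d_i(\bar y)$ for every limit point $\bar y$, since $\eta_i'(d_i(\bar y))=a_i$. Put

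$$\ell_u(x)\equiv h(x)+\langle u,r(x)\rangle-\sum_i\kappa_i.$$

By (32), $\min\ell_u=c$ for every limit point $u$ of $\{u^n\}$. If $u^n\to u$ along a subsequence, then $-A^Tu\in\partial h(y_{n+1})$ for large $n$ in that subsequence, because $h$ is polyhedral. For such $n$ and any limit point $v$,

$$\langle v-u,r^{n+1}\rangle=\ell_v(y_{n+1})-\ell_u(y_{n+1})=\ell_v(y_{n+1})-c\ge0.$$

So the Key Lemma applies, and part (i) gives the assertion about vanishing terms. Since $\|u_i^n\|\le a_i$ when $\omega_i^n=0$, every limit point $u$ has $\|u_i\|\le a_i$ for all $i$. Therefore $C(x)\ge\ell_u(x)\ge c$ for all $x$, which is (30). ∎

**An arbitrary convex $h$ cannot be allowed:** Write $y=(x,z)\in\mathbb R^2\times\mathbb R$, and let $C(y)=h(y)+\|x\|_1+|z|$. Put $z_n\equiv1/(2^{n+3}-4)$, so that

$$z_{n+1}/z_n=\tfrac12-2z_{n+1}\in[\tfrac13,\tfrac12).$$

Let $v^n\equiv(3,10^{-3})$ for even $n$, and $v^n\equiv(10^{-3},3)$ for odd $n$. Let $x^0\equiv(10^{-4},10^{-4})$, and let $x^{n+1}$ be the coordinatewise product of $v^n$ and $x^n$. Define $h\equiv+\infty$ outside $[-1,1]^3$, and on this cube let $h$ be the supremum of the affine functions

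$$l_j(x,z)\equiv z^2-z/2-(z-z_{j+1})^2-\langle v^j,x\rangle,\qquad j\ge0.$$

The inequality $3\|x^n\|_1\le z_n^2/4$ holds for $n=1,2$. Two steps multiply its left side by $0.003$ and its right side by at least $1/81$, so it holds for all $n\ge1$. Put $y_n\equiv(x^n,z_n)$. For $j\ne n$,

$$l_n(y_{n+1})-l_j(y_{n+1})\ge z_{n+1}^2/4-3\|x^{n+1}\|_1\ge0.$$

Thus $-(v^n,z_{n+1}/z_n)\in\partial h(y_{n+1})$, which says that $y_{n+1}=T(y_n)$. The run converges to the origin, where $C=0$, whereas $C(t,t,0)=-1.001\,t$ for $0<t\le1$.

Here $C$ is convex, (2) holds with $Q=0$, and (7) and (8) remain true. So (9) does not follow from majorization, tangency and strict descent alone.
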